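# A Direct Proof that Small Gauss Length Gives Monotonic Linear Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss of a neural network often falls steadily along the segment from its initial parameters to its trained ones. Lucas et al. (2021) proved that, for squared error, this Monotonic Linear Interpolation (MLI) property holds whenever the network's outputs reach their target along a curve of Gauss length below $\pi/2$. We give a self-contained proof of their theorem in two displayed formulas. The first uses the mean value theorem to write the slope of the loss as a negative multiple of the inner product of two tangents. The second differentiates an arcsine to show that this inner product is positive. No auxiliary lemma or geometric theorem is needed. The same argument gives strict decrease, allows corners, and covers Gauss length exactly $\pi/2$, which is the best possible threshold.

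## 1 Introduction

One way to inspect a loss landscape is to evaluate the loss along the segment $\boldsymbol\theta_\alpha=(1-\alpha)\boldsymbol\theta_0+\alpha\boldsymbol\theta_T$, where $\boldsymbol\theta_0$ is the initialization and $\boldsymbol\theta_T$ is the result of training. Goodfellow et al. (2014) found that the loss often decreases over the whole interval $\alpha\in[0,1]$. This behaviour is known as the *Monotonic Linear Interpolation (MLI) property*.

The main theorem of Lucas et al. (2021) gives a sufficient condition in function space. If the outputs arrive at their target while their direction of travel turns by less than a right angle in total, then the squared error never rises. Their proof starts from a hypothetical rise in the loss. A lemma, proved with a double integral, then produces two widely separated tangents, and an appeal to shortest paths between directions completes the argument.

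We instead compute the slope of the loss at one point and read off its sign. The theorem is stated in Section 3 and proved in full in Appendix A. Section 4 takes up three questions. 1) How is the proof simpler? 2) Why does $\pi/2$ appear? 3) What else does the proof give?

Our contributions are as follows:

- We replace the lemma of Lucas et al., and both of their arguments by contraposition, with one use of the mean value theorem.
- We prove the remaining angle bound with one derivative estimate, so the whole proof is elementary calculus.
- We show that the threshold is sharp, and extend the proof to the boundary case and to curves with corners.

## 2 Related Work

**Monotonic linear interpolation.** Frankle (2020) and Vlaar and Frankle (2021) study interpolation on modern architectures, where plateaus and barriers appear. Wang et al. (2022) explain the plateaus through biases, depth and initialization scale. They quote the Gauss length theorem without reproving it. The only proof we know that was written for this theorem is the original one, although it can also be derived from the older geometry below.

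**Self-approaching curves.** Icking et al. (1999) study curves that approach each of their later points monotonically. They characterize these by the condition that no normal line meets the curve at a later point (see also Alamdari et al., 2013, Lemma 1). Differentiating the squared distance to a later point is a standard step in this area (see Ohta, 2017, Section 2).

The closest precursor of our first step is Lemma 1 of Nöllenburg et al. (2014). It shows that a planar polygonal path is self-approaching if its edge directions pairwise form angles of at most $\pi/2$. Our first step expresses the same idea for smooth curves in any dimension, with one identity in place of their induction and the normal-line criterion.

**Total curvature.** The Gauss length is the classical total curvature (Milnor, 1950; Sullivan, 2006). By the chord lemma, the total curvature of an arc is at least the sum of the angles between its chord and its two end tangents (Petrunin and Zamora Barrera, 2020). Ekholm et al. (2002, Section 10) give a related bound on the angle between two chords. Either result implies the Gauss length theorem, but already contains its difficulty. We use neither.

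**Angle estimates.** Our second step integrates an inequality of the form $|c'|\le k\sqrt{1-c^2}$. This is a standard way to show that great circles minimize length, and it is also used for trigonometric polynomials (see, e.g., Adams, 2026, Lemma 1). We shrink $c$ slightly to avoid the singularity at $c=1$. We claim no novelty for these devices, only for the short proof that they combine to give.

## 3 Gauss Length and the MLI Property

Let $\mathbf z(\alpha)=f(\mathbf x;\boldsymbol\theta_\alpha)\in\mathbb R^d$ be the output of a network along the interpolation, and let $\mathbf z^*$ be the target. Outputs for several inputs may be stacked into one vector. From here on, only the curve $\mathbf z$ matters.

### 3.1 Function-space setting

We call $\mathbf z:[0,1]\to\mathbb R^d$ a *regular curve* if it is continuous on $[0,1]$, and is $C^2$ with $\mathbf z'\neq0$ on $(0,1)$. No derivatives are required at the endpoints.

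**Definition 1 (Gauss length).** A regular curve has unit tangent $\hat{\mathbf v}=\mathbf z'/\|\mathbf z'\|$ and Gauss length
$$G=\int_0^1\|\hat{\mathbf v}'(t)\|\,dt .$$

This is the definition of Lucas et al. They view $\hat{\mathbf v}$ as a path in projective space, which does not change its length.

**Theorem 2 (Small Gauss length gives monotonicity; Lucas et al., 2021).** *Let $\mathbf z$ be a regular curve ending at $\mathbf z(1)=\mathbf z^*$, and put $\mathcal L(\mathbf z)=\|\mathbf z-\mathbf z^*\|^2$. If $G<\pi/2$, then $(\mathcal L\circ\mathbf z)'<0$ on $(0,1)$. In particular, $\mathcal L\circ\mathbf z$ is strictly decreasing on $[0,1]$.*

The proof is in Appendix A. For intuition, picture a driver who will steer through less than a quarter turn during the rest of a trip. Every later stretch of road makes progress in the direction the car now faces. The destination therefore lies ahead, and the car is getting closer to it.

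### 3.2 A note on the hypotheses

Theorem 2 contains the original statement. That statement also assumes $\mathcal L(\mathbf z(0))>0$, which here follows from the conclusion.

Continuity at the endpoints and non-zero velocity are implicit in the original, which uses the values $\mathbf z(0)$ and $\mathbf z(1)$ and divides by $\|\mathbf z'\|$. Zeros of the velocity cannot simply be ignored. The scalar curve $z(\alpha)=(1-\alpha)(1+3\alpha)$ has $\hat v'=0$ except at $\alpha=1/3$, yet it first moves away from its endpoint. Proposition 4 shows how to account for such points.

## 4 Comparing & Extending the Proof

### 4.1 How is the proof simpler?

The original proof takes for granted that the angle between two tangents is at most the Gauss length. With the same fact granted, our entire proof is one sentence: by the mean value theorem, for some $t\in(\alpha,1)$,
$$(\mathcal L\circ\mathbf z)'(\alpha)=-2(1-\alpha)\,\langle\mathbf z'(\alpha),\mathbf z'(t)\rangle<0 .$$
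Appendix A also proves the required angle bound, and is still shorter than the original argument. Table 1 compares the routes that we know.

| Route | Steps | Geometry relied upon |
|---|---|---|
| Lucas et al. | Contraposition and restriction to a subarc, then a lemma proved by a second contraposition, a double integral, an expansion and Cauchy–Schwarz | Shortest paths between directions |
| Chord lemma | Close the arc with its chord, bound the chord–tangent angle, differentiate the loss | Fenchel's theorem for closed curves with corners |
| Inscribed polygons | Bound the angle between two chords, let one chord shrink, differentiate the loss | Equality of polygonal and integral total curvature |
| Self-approaching paths | Adapt the half-plane induction to smooth curves in $\mathbb R^d$ | Normal-line criterion, and shortest paths between directions |
| **Appendix A** | **Mean value theorem and one derivative estimate** | **None** |

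*Table 1: Routes to the Gauss length theorem.*

### 4.2 Why does $\pi/2$ appear?

The constant enters our proof only in showing that any two tangents form an acute angle. An estimate of this kind cannot be avoided.

**Proposition 3 (Obtuse tangents can break monotonicity).** *Let $\mathbf u:[0,1]\to\mathbb R^d$ be a smooth path of unit vectors with $\langle\mathbf u(0),\mathbf u(1)\rangle<0$. Then some smooth regular curve with unit tangent $\mathbf u$ satisfies $\mathbf z(1)=\mathbf z^*$, $\mathcal L(\mathbf z(0))>0$ and $(\mathcal L\circ\mathbf z)'(0)>0$.*

The proof is in Appendix B.1. Taking $\mathbf u(t)=(\cos gt,\sin gt)$ gives a non-monotonic curve of any Gauss length $g\in(\pi/2,\pi]$. The threshold therefore cannot be raised when $d\ge2$.

Proposition 3 also shows that Theorem 2 implies a fact about the sphere: a smooth path joining two unit vectors at an obtuse angle has length at least $\pi/2$. Any proof of the theorem must in effect establish or cite this fact. Beyond the angle estimate, ours uses only the mean value theorem.

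### 4.3 What else does the proof give?

The output curves of ReLU networks can have corners. Our estimate handles these, along with the boundary case $G=\pi/2$.

**Proposition 4 (Corners and equality).** *Let $\mathbf z$ be continuous on $[0,1]$ with $\mathbf z(1)=\mathbf z^*$, and let $S\subset(0,1)$ be finite. Suppose that $\mathbf z$ is $C^2$ with $\mathbf z'\ne0$ on $(0,1)\setminus S$, and that $\hat{\mathbf v}$ has both one-sided limits at each point of $S$. Let $G$ be $\int_0^1\|\hat{\mathbf v}'\|$ plus the sum over $S$ of the angles between these limits. If $G\le\pi/2$, then $\mathcal L\circ\mathbf z$ is strictly decreasing on $[0,1]$.*

The proof is in Appendix B.2.

## 5 Conclusion

Lucas et al. (2021) showed that an output curve of Gauss length below $\pi/2$ approaches its target monotonically. We proved their theorem from two observations. The slope of the loss is a negative multiple of the inner product of the current tangent with a later one, and less than a quarter turn keeps that inner product positive. Each observation takes one formula, and neither depends on the dimension.

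## Appendix A Proof of the Gauss Length Theorem

Recall that $\hat{\mathbf v}=\mathbf z'/\|\mathbf z'\|$ and $G=\int_0^1\|\hat{\mathbf v}'\|$.

**Theorem 2 (restated).** *Let $\mathbf z$ be a regular curve ending at $\mathbf z(1)=\mathbf z^*$, and put $\mathcal L(\mathbf z)=\|\mathbf z-\mathbf z^*\|^2$. If $G<\pi/2$, then $(\mathcal L\circ\mathbf z)'<0$ on $(0,1)$. In particular, $\mathcal L\circ\mathbf z$ is strictly decreasing on $[0,1]$.*

**Proof.** Fix $\alpha\in(0,1)$. The mean value theorem for the scalar function $\langle\mathbf z'(\alpha),\mathbf z(\cdot)\rangle$ gives $t\in(\alpha,1)$ with
$$(\mathcal L\circ\mathbf z)'(\alpha)=-2\langle\mathbf z'(\alpha),\mathbf z(1)-\mathbf z(\alpha)\rangle=-2(1-\alpha)\langle\mathbf z'(\alpha),\mathbf z'(t)\rangle. \tag{1}$$

Choose $\gamma\in(G,\pi/2)$, and set $\mathbf e=(\sin\gamma)\,\hat{\mathbf v}(\alpha)$ and $c(\cdot)=\langle\mathbf e,\hat{\mathbf v}(\cdot)\rangle$, so that $|c|\le\|\mathbf e\|<1$. Since $\hat{\mathbf v}$ has unit length, $\hat{\mathbf v}'\perp\hat{\mathbf v}$ and $\|\mathbf e-c\hat{\mathbf v}\|^2=\|\mathbf e\|^2-c^2\le1-c^2$. By Cauchy–Schwarz,
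$$|(\arcsin c)'|=\frac{|\langle\mathbf e-c\hat{\mathbf v},\hat{\mathbf v}'\rangle|}{\sqrt{1-c^2}}\le\|\hat{\mathbf v}'\|. \tag{2}$$

As $\arcsin c(\alpha)=\gamma$, integrating from $\alpha$ to $t$ gives $\arcsin c(t)\ge\gamma-G>0$. Hence $\langle\mathbf z'(\alpha),\mathbf z'(t)\rangle>0$, and (1) is negative. $\blacksquare$

## Appendix B Additional Proofs

Nothing in this appendix is needed for Theorem 2.

### B.1 Obtuse tangents

**Proof of Proposition 3.** For $n\geq1$, put $w_n(t)=n\exp(n(t-1))$ and
$$\mathbf z_n(\alpha)=\mathbf z^*-\int_\alpha^1w_n(t)\,\mathbf u(t)\,dt .$$
Then $\mathbf z_n(1)=\mathbf z^*$ and $\mathbf z_n'=w_n\mathbf u$, so $\mathbf z_n$ is smooth and regular with unit tangent $\mathbf u$.

The weight $w_n$ has total mass $1-\exp(-n)$, and its mass on $[0,1-\delta]$ is at most $\exp(-n\delta)$. By continuity of $\mathbf u$, it follows that $\mathbf z^*-\mathbf z_n(0)\to\mathbf u(1)$. For large $n$ we therefore have $\langle\mathbf u(0),\mathbf z_n(0)-\mathbf z^*\rangle>0$. This gives $\mathcal L(\mathbf z_n(0))>0$ and
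$$(\mathcal L\circ\mathbf z_n)'(0)=2w_n(0)\,\langle\mathbf u(0),\mathbf z_n(0)-\mathbf z^*\rangle>0 .\qquad\blacksquare$$

### B.2 Corners and equality

**Proof of Proposition 4.** Fix $\alpha\in(0,1)\setminus S$. For any $\gamma\in(0,\pi/2)$, define $\mathbf e$ and $c$ as in Appendix A.

Estimate (2) holds with any $C^1$ path of unit vectors in place of $\hat{\mathbf v}$. At each point of $S$, apply it to the shorter great-circle arc joining the two one-sided tangents, or to the constant path if they agree. It shows that $\arcsin c$ jumps by at most the angle between them. Adding these jumps to the integral of (2) gives $\arcsin c(t)\ge\gamma-G$ for all $t\in(0,1)\setminus S$. Letting $\gamma\uparrow\pi/2$ yields $\langle\hat{\mathbf v}(\alpha),\hat{\mathbf v}(t)\rangle\ge0$.

The continuous function $\langle\mathbf z'(\alpha),\mathbf z(\cdot)\rangle$ is therefore non-decreasing on $[0,1]$. Its derivative at $\alpha$ is $\|\mathbf z'(\alpha)\|^2>0$, so its value at $1$ exceeds its value at $\alpha$. The first equality in (1) now gives $(\mathcal L\circ\mathbf z)'(\alpha)<0$. Since $\mathcal L\circ\mathbf z$ is continuous and $S$ is finite, $\mathcal L\circ\mathbf z$ is strictly decreasing on $[0,1]$. $\blacksquare$
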